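# A SHORT PROOF OF THE INSTABILITY THEOREM FOR SGD BASED ON THE MEAN OF A TILTED BATCH GRADIENT DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For stochastic gradient descent (SGD) on a quadratic loss, Lee & Jang (2023) determined when one step raises the expected loss, and bounded both tails of the new loss under Gaussian gradient noise. The standard proofs of such bounds evaluate a moment generating function, estimate the resulting logarithms, and invert a Chernoff bound. We give a self-contained proof with the same constants in which the only expectation evaluated is the mean of a quadratic function. Under a suitable exponential tilt this mean is at most the deviation threshold, and both tails then follow from one inequality, $F'\le -F$. We also shorten the proof of the companion theorem on momentum.

## 1 INTRODUCTION

Gradient descent (GD) with learning rate $\eta$ tends to train neural networks at the *edge of stability*, where the top Hessian eigenvalue stays near $2/\eta$ (Cohen et al., 2021). Lee & Jang (2023) extend this picture to mini-batch SGD. Their main result, Theorem 1, has two parts. The first is an instability condition for the expected loss. The second is a pair of concentration inequalities that carries the conclusion over to the realized loss.

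The first part takes one line, from the formula for the mean of a quadratic function. The second part holds the difficulty, and its proof goes through an extension of the inequality of Laurent & Massart (2000).

In this paper we show that the formula behind the first part also proves the second (Section 4.1). A Gaussian gradient reweighted by an exponential of the loss is still Gaussian, so the formula gives the reweighted mean loss. Its terms are bounded directly by the terms of the threshold $\sqrt{2\beta x}+\kappa x$ in the theorem. No determinant, logarithmic estimate, or case distinction on the signs of eigenvalues is needed. We then prove Lee and Jang's other theorem, on momentum GD, without their discriminant analysis (Section 4.2).

## 2 BATCH GRADIENTS AND QUADRATIC LOSSES

We keep the setting of Lee & Jang (2023); Appendix A lists our additional symbols. The loss $L(\theta)=\frac1n\sum_{i=1}^n\ell(x_i;\theta)$, with $n\ge2$, is quadratic on $\mathbb R^m$. Its Hessian $H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ and orthonormal eigenvectors $q_i$. An SGD step is $\theta_{t+1}=\theta_t-\eta g_\xi$, where $g_\xi$ is the average gradient over a uniformly sampled batch of size $b$. We condition on $\theta_t$ throughout and write $L_t=L(\theta_t)$ and $\nabla L=\nabla L(\theta_t)$. Matrix norms are operator norms.

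Put $S_n=\nabla L\nabla L^\top$, $C_b=\operatorname{Cov}(g_\xi)$, and $S_b=\mathbb E[g_\xi g_\xi^\top]=S_n+C_b$. The *interaction-aware sharpness* is $\|H\|_{S_b}=\operatorname{tr}(HS_b)/\operatorname{tr}(S_b)$. The classical sampling formula, verified in Appendix B.1, reads

$$C_b=\frac{\gamma_{n,b}}{b}C_1,\qquad \gamma_{n,b}=\begin{cases}\frac{n-b}{n-1}&\text{without replacement,}\\ 1&\text{with replacement.}\end{cases}\tag{1}$$

A *normally distributed* batch gradient means the model $g_\xi\sim\mathcal N(\nabla L,C_b)$, where $C_b$ may be singular.

Let $f$ be a quadratic function with Hessian $A$, and let $X$ be a square-integrable random vector. Expanding $f$ around $\mathbb EX$ gives our main tool:

$$\mathbb Ef(X)=f(\mathbb EX)+\tfrac12\operatorname{tr}\big(A\operatorname{Cov}(X)\big).\tag{2}$$

**Definition 1** (Tilted distribution). If $\mathbb Ee^{sZ}<\infty$, the distribution *tilted by $e^{sZ}$* is the one with expectation $\widetilde{\mathbb E}[W]=\mathbb E[We^{sZ}]/\mathbb E[e^{sZ}]$.

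## 3 RELATED WORK

Tail bounds for Gaussian quadratic forms are usually derived from the explicit moment generating function. Laurent & Massart (2000) treat nonnegative combinations of $\chi^2$ variables, using an inversion lemma of Birgé & Massart (1998). Bechar (2009) allows a linear term and coefficients of either sign. The statement of our Lemma 3 is Bechar's, and Lee and Jang's proof follows the same route. There are more compact versions of this computation. However, that of Hsu et al. (2012) assumes nonnegative coefficients, and that of Spokoiny (2024, Lemma B.11) keeps the linear correction in both tails, so neither gives the lower tail in Theorem 1. Skórski (2026) uses tilting to reduce sub-Gaussian forms to Gaussian ones, and then evaluates the Gaussian integral. Chen (2023) proves the lower tail for all convex functions by stochastic control.

Exponential tilting goes back to Esscher and Cramér, and it is known that a bound on the tilted mean yields a tail bound. Houdré (2002) and Breton et al. (2007, Proposition 2.2) use this principle with covariance representations, the latter also for quadratic Wiener functionals. Nourdin & Viens (2009) use it with Malliavin calculus. Our step (7) is a differential form of their principle. What we add is the elementary estimate (6), in which the tilt is chosen so that the bound on the mean is exactly the desired threshold. We have not found this argument in the literature.

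For momentum GD, the reduction to scalar recurrences appears in Cohen et al. (2021) and Lee & Jang (2023). Testing the characteristic polynomial at $\pm1$ is the idea of the classical Schur–Cohn–Jury criterion. Appendix C compares the proofs step by step.

## 4 A NEW PROOF OF THE INSTABILITY THEOREMS

### 4.1 ONE STEP OF SGD

The loss difference $L_{t+1}-L_t=-\eta\nabla L^\top g_\xi+\frac{\eta^2}{2}g_\xi^\top Hg_\xi$ is quadratic in $g_\xi$. Hence (2) gives

$$\mathbb E[L_{t+1}]-L_t=\frac{\eta^2}{2}\Big(\operatorname{tr}(HS_b)-\frac2\eta\operatorname{tr}(S_n)\Big).\tag{3}$$

To describe the fluctuations, put $v=(I-\eta H)\nabla L$ and

$$\beta=\frac{\eta^2\gamma_{n,b}}{b}\Big(v^\top C_1v+\frac{\eta^2\gamma_{n,b}}{2b}\operatorname{tr}(HC_1HC_1)\Big),\qquad \kappa=\frac{\eta^2\gamma_{n,b}}{b}\|H\|\|C_1\|.$$

**Theorem 1** (Lee & Jang, 2023). *Consider SGD on a quadratic $L$.*

*(a) When $\nabla L\ne0$, we have $\mathbb E[L_{t+1}]>L_t$ if and only if $\operatorname{tr}(HS_b)/\operatorname{tr}(S_n)>2/\eta$.*

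*(b) Let $g_\xi$ be normally distributed and $\beta>0$. Then, for every $x>0$,*

$$\mathbb P\big(L_{t+1}-\mathbb E[L_{t+1}]\ge\sqrt{2\beta x}+\kappa x\big)\le e^{-x}.\tag{4}$$

*If $H$ is positive semidefinite on the range of $C_b$, as it is for convex $L$, then also*

$$\mathbb P\big(L_{t+1}-\mathbb E[L_{t+1}]\le-\sqrt{2\beta x}\big)\le e^{-x}.\tag{5}$$

*For arbitrary $H$, (5) holds with the threshold $-\sqrt{2\beta x}-\kappa x$.*

Appendix B.2 contains the proof. The original statement omits the conditions $\nabla L\neq0$ and $\beta>0$ and the sign condition on $H$. Adding them loses nothing. The ratio in (a) is undefined without the first, and (5) is false whenever either of the others fails (see the remark in Appendix B.2).

The idea is to call the threshold $\tau(x)$ and tilt the gradient distribution by $\exp(L_{t+1}/\tau'(x))$. By (2), this raises the mean loss by two amounts. One is linear in the changes of the gradient's mean and covariance, and is at most $\sqrt{2\beta x}$. The other is quadratic in the change of the mean, and is at most $\kappa x$. So the increase is at most $\tau(x)$, and this forces the Chernoff bound to decay at least as fast as $e^{-x}$.

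### 4.2 MOMENTUM AND ALIGNMENT WITH THE TOP EIGENVECTOR

The second theorem explains how full-batch training reaches the unstable region. For $\beta_1,\beta_2\in[0,1)$, generalized momentum GD is

$$\delta_t=\beta_1\delta_{t-1}-\eta\nabla L(\theta_t+\beta_2\delta_{t-1}),\qquad\theta_{t+1}=\theta_t+\delta_t.$$

**Theorem 2** (Lee & Jang, 2023). *Let $\gamma=\frac{1+\beta_1}{1+2\beta_2}$, and suppose $0<\lambda_i<2\gamma/\eta<\lambda_1$ for all $i\ne1$. There is $c>0$ such that, for every initial state $(\theta_0,\delta_{-1})$ outside one affine hyperplane, $q_1^\top\delta_t$ eventually alternates in sign and $|q_1^\top\delta_t|=\Theta(e^{ct})$. Moreover,*

$$0\le1-|\cos(q_1,\delta_t)|=O(e^{-2ct}),\qquad 0\le\lambda_1-\|H\|_{S_n}=O(e^{-2ct}).$$

Appendix B.3 contains the proof. The original statement does not exclude the hyperplane, but the exclusion is necessary because the iterates converge from there. For a start at rest ($\delta_{-1}=0$), it excludes only $q_1^\top\nabla L(\theta_0)=0$.

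## 5 CONCLUSION

Both parts of Theorem 1 come from the mean formula (2). For the batch gradient distribution, the formula gives the instability condition. For the tilted distribution, it gives the concentration inequalities and accounts for each term of their threshold.

## A NOTATIONS

| Symbol | Meaning |
|---|---|
| $Y$ | standard Gaussian vector |
| $Z$ | centered quadratic function of $Y$, with coefficients $u$ and $A$ |
| $\tau=\tau(x)$, $s=s(x)$ | threshold and tilt parameter; primes denote $d/dx$ |
| $A\preceq B$, $A\prec B$ | $B-A$ is positive semidefinite, positive definite |

## B PROOFS AND REMARKS

### B.1 PROOF OF (1)

*Proof.* Let $D$ be the cross-covariance of the gradients at two distinct draws. It does not depend on $b$, and exchangeability gives $bC_b=C_1+(b-1)D$. With replacement, $D=0$. Without replacement, $C_n=0$, so $D=-C_1/(n-1)$. $\square$

### B.2 PROOF OF THEOREM 1

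**Lemma 3.** *Let $Y\sim\mathcal N(0,I)$ and $Z=u^\top Y+\frac12(Y^\top AY-\operatorname{tr}A)$, where $A$ is symmetric and $A\preceq\kappa I$ for some $\kappa\ge0$. If $\beta=\|u\|^2+\frac12\operatorname{tr}(A^2)>0$, then for all $x>0$,*

$$\mathbb P\big(Z\ge\tau(x)\big)\le e^{-x},\qquad\text{where }\tau(x)=\sqrt{2\beta x}+\kappa x.$$

*Proof.* Put $s=1/\tau'$ and $M=(\tau'I-A)^{-1}$. Since $\tau'=\kappa+\sqrt{\beta/(2x)}$, we have $0\prec M\preceq\sqrt{2x/\beta}\,I$.

Tilted by $e^{sZ}$, the density of $Y$ is proportional to $\exp\big(s(u^\top y-\frac12y^\top M^{-1}y)\big)$. This is the Gaussian density with mean $Mu$ and covariance $\tau'M=I+MA$. By (2),

$$\widetilde{\mathbb E}Z=\underbrace{u^\top Mu+\tfrac12\operatorname{tr}(AMA)}_{\le\ \beta\sqrt{2x/\beta}\ =\ \sqrt{2\beta x}}+\underbrace{\tfrac12(Mu)^\top A(Mu)}_{\le\ \kappa x\|u\|^2/\beta\ \le\ \kappa x}\le\tau.\tag{6}$$

Now let $F(x)=\mathbb Ee^{s(Z-\tau)}$, which is at least $\mathbb P(Z\ge\tau)$. Since $s'>0$ and $s\tau'=1$,

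$$F'=\big(s'(\widetilde{\mathbb E}Z-\tau)-s\tau'\big)F\le-F.\tag{7}$$

As $x\downarrow0$, both $s$ and $\tau$ tend to $0$, so $F\to1$. Hence $F(x)\le e^{-x}$.

Dominated convergence justifies the derivative and the limit. Indeed, for $x\le x_0$ we have $e^{s(Z-\tau)}\le1+e^{s(x_0)Z}$, and this bound times $1+|Z|$ is integrable because the tilted distribution is Gaussian. $\square$

*Proof of Theorem 1.* Part (a) follows from (3), since $\operatorname{tr}(S_n)=\|\nabla L\|^2>0$.

For (b), write $g_\xi=\nabla L+BY$ with $B=C_b^{1/2}$ and $Y\sim\mathcal N(0,I)$. Then $L_{t+1}-\mathbb E[L_{t+1}]$ is the variable $Z$ of Lemma 3 with

$$u=-\eta Bv,\qquad A=\eta^2BHB.$$

By (1), we have $\|u\|^2+\frac12\operatorname{tr}(A^2)=\beta$ and $\|A\|\le\kappa$. Applying the lemma to $Z$ gives (4), and applying it to $-Z$ gives the lower tail for arbitrary $H$. If $H$ is positive semidefinite on the range of $C_b$, then $-A\preceq0$. The lemma then applies to $-Z$ with $0$ in place of $\kappa$, which gives (5). $\square$

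**Remark** (The added conditions are necessary). If $\beta=0$, then $Z=0$. The event in (5) is then certain, while (4) holds exactly when $\kappa>0$.

If $\beta>0$ and (5) holds for all $x$, then $\mathbb Ee^{-rZ}<\infty$ for all $r>0$. This forces $I+rA\succ0$ for all $r>0$. Hence $A\succeq0$, which is our condition on $H$.

For a concrete failure, take $m=1$, $H=-1$, $\eta=C_b=1$, and $\nabla L=\frac12$. Then $Z=1-\frac12(Y+1)^2$ and $\beta=\frac32$. Inequality (5) would give $\mathbb P(Z\le-7)\le e^{-49/3}<10^{-7}$, whereas $\mathbb P(Z\le-7)\ge\mathbb P(Y\ge3)>10^{-3}$.

### B.3 PROOF OF THEOREM 2

*Proof.* Let $\theta^*$ minimize $L$, and set $\theta_{-1}=\theta_0-\delta_{-1}$. Fix $i$, and put $a=\eta\lambda_i$ and $k=\beta_1-a\beta_2<1$. The coordinate $y_t=q_i^\top(\theta_t-\theta^*)$ satisfies $y_{t+1}-y_t=k(y_t-y_{t-1})-ay_t$. The characteristic polynomial is $p(z)=(z-1)(z-k)+az$. Its roots have product $k$, and

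$$p(1)=a>0,\qquad p(-1)=(1+2\beta_2)(2\gamma-a).$$

For $i\ne1$, both values are positive. Real roots therefore lie together in one of $(-\infty,-1)$, $(-1,1)$, $(1,\infty)$, and $k<1$ leaves only the middle interval. Nonreal roots have modulus $\sqrt k<1$. In either case, $y_t\to0$.

For $i=1$, we have $p(-1)<0<p(1)$, so the roots satisfy $z_1<-1<z_2<1$. Solving the recurrence and adding the other coordinates gives

$$\theta_t-\theta^*=Kz_1^{t+1}q_1+o(1),\qquad K=\frac{y_0-z_2y_{-1}}{z_1-z_2}.$$

The exceptional hyperplane is $\{K=0\}$. Off it, each of $\delta_t$ and $\nabla L(\theta_t)=H(\theta_t-\theta^*)$ is a fixed nonzero multiple of $z_1^tq_1$, up to $o(1)$. This proves the alternation and the growth, with $c=\log|z_1|$.

It also shows that the angle between $q_1$ and either vector has squared sine $O(e^{-2ct})$. We conclude from

$$0\le1-|\cos(q_1,\delta_t)|\le\sin^2(q_1,\delta_t),\qquad 0\le\lambda_1-\frac{\nabla L^\top H\nabla L}{\|\nabla L\|^2}\le\lambda_1\sin^2(q_1,\nabla L).\qquad\square$$

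**Remark** (Monotonicity). Lee and Jang say that the two quantities "increase to" their limits. What they prove, as we do, is convergence from below, and monotonicity can fail. Take $m=2$, $\beta_1>0=\beta_2$, and $\eta\lambda_2=1+\beta_1$. Start at rest with both eigencoordinates nonzero. The second obeys $y_{t+1}=-\beta_1y_{t-1}$, so $q_2^\top\delta_t$ vanishes exactly at odd $t$. Thus $|\cos(q_1,\delta_t)|$ equals $1$ at large odd $t$ and is smaller at even $t$.

## C DISCUSSION

The table compares our proof with the earlier proofs that give both (4) and (5).

| Step | Bechar (2009); Lee & Jang (2023) | This paper |
|---|---|---|
| Reduction | Diagonalize and factor over independent coordinates | None |
| Gaussian computation | Evaluate the moment generating function | Read off a mean and a covariance |
| Main estimate | Bound logarithms by series or calculus, separately for each sign | Insert $M\preceq\sqrt{2x/\beta}\,I$ into (2) |
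| Passage to the tail | Cite the Birgé–Massart lemma | $F'\le-F$ |

Writing the moment generating function as a determinant, as Spokoiny (2024) does, compresses the first two steps but leaves the logarithmic estimate and the inversion. The signs also still need care if one wants (5). The usual estimate $-\log(1-z)-z\le z^2/(2(1-z))$ is false for $z<0$, and Moshksar (2024) reports a published proof that overlooks this.

Our proof costs one differentiation under the expectation. In exchange, the normalizing constant of the tilted Gaussian, which is the source of the logarithms, is never computed. The only spectral information used is $A\preceq\kappa I$, so the same lines prove both tails.

For Theorem 2, Lee and Jang cite a stability criterion for difference equations. They then study the discriminant, its derivative, and the sum of the roots to show that the dominant root is real and negative. The sign change $p(-1)<0<p(1)$ gives both facts at once.
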